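# Topology of the Feasible Portfolio Subset with Constraints of Budget and Subperiod Investment Risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Portfolios of $N$ assets with a given budget and a given investment risk over $p$ scenarios form an ellipsoid. We ask what shape remains when the scenarios are split into $M$ periods and the risk is prescribed in each period. The returns are i.i.d. with finite fourth moment, and $p/N\to\alpha>1$. For fixed $M$, periods of length proportional to $N$, and risks avoiding finitely many explicit thresholds, we determine the integral homology of this set with probability tending to one. It is indexed by an explicit family $K$ of sets of periods. Under the same assumptions, the investment concentration is a perfect Morse function with exactly $2|K|$ stationary points, whose limiting values we find in closed form. For Gaussian returns and any $M=o(N)$, we bound from both sides the rank of the homology that survives a small relaxation of the budget. For equal periods with equal risks, whose total exceeds the minimal risk, this rank grows exponentially in $M$ at an explicit rate.

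## I. Introduction

In the mean-variance model, an investor who accepts more than the minimal risk has many portfolios to choose from. Shinzato [1] began the study of this feasible subset by computing its largest and smallest investment concentration with the replica method. That problem is dual to the one in Ref. [2], and Tada et al. [3] rederived both solutions with random matrices.

The geometry of related random problems has been studied in several ways. Fyodorov and Tublin [4] counted the stationary points of least squares on a sphere, and found that only two survive at fixed noise strength. Huang and Sellke [5] proved that a Gaussian spin glass on a product of $M$ spheres, with $M$ fixed, has exactly $2^M$ stationary points in a strong enough field. For random constraint sets, Lerario and Lundberg [6] estimated the expected Betti numbers of an intersection of centered Gaussian quadrics in projective space. Kent-Dobias [7] used mean-field methods to compute the average Euler characteristic of the solutions of random equations on a sphere.

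The constraint in Ref. [1] fixes the total risk but not when it is incurred. We ask: *what is the shape of the set of feasible portfolios that distribute their risk over time in a prescribed way?* This set is an intersection of noncommuting Wishart quadrics with the budget hyperplane. To our knowledge, its topology has not been studied, and the works above do not determine it.

The answer is governed by a family $K$ of "short" sets of periods, defined by one inequality. For a fixed number of long periods, generic risks, and i.i.d. returns with finite fourth moment, each short set contributes exactly two homology classes and two stationary portfolios (Theorem 1). The maximum and minimum of Ref. [1] correspond to the empty set. For Gaussian returns, a persistent form of this count holds for any $o(N)$ number of periods (Theorem 2). Both theorems describe typical samples rather than averages. The formula resembles the one of Farber and Schütz [8] for polygon spaces, and we borrow their scheme of combining a perfect Morse function on a product of spheres with duality.

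Section II defines the model. Section III derives the theorems from an identity for stationary portfolios, which is proved in Appendix A. Section IV evaluates the formulas in examples, and Section V lists what remains open.

## II. Model Setting

Let the modified return rates $x_{i\mu}$ ($i\le N$, $\mu\le p$) be i.i.d., with a fixed law of mean zero and variance one. Let $A\in\mathbb R^{p\times N}$ have entries $x_{i\mu}/\sqrt N$. We assume $p/N\to\alpha>1$ and write $\gamma=\alpha-1$.

We divide the portfolios of Ref. [1] by $\sqrt N$ and put $e=(1,\dots,1)^{\rm T}/\sqrt N$. The budget constraint is then $\langle e,w\rangle=1$, the investment concentration is $q_w=|w|^2$, and the risk per asset is $|Aw|^2/2$. For a fixed risk coefficient $\kappa>1$, the risk constraint of Ref. [1] is $|Aw|=r$, where $r^2=\kappa\gamma$.

Split the scenarios into $M$ periods of sizes $p_j\ge2$. Let $P_j$ be the coordinate projection onto period $j$, and let $\alpha_j=p_j/N$. Choose $r_j>0$ with $\sum_jr_j^2=r^2$. All these choices are deterministic. We study

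$$W=\{w\in\mathbb R^N:\ \langle e,w\rangle=1,\ |P_jAw|=r_j\ \text{for all }j\},$$

whose expected dimension is $D=N-1-M$, in two cases.

* **(F)** $M$ and the $r_j$ are fixed, each $\alpha_j$ has a positive limit, and $E[x_{i\mu}^4]<\infty$.
* **(G)** The returns are Gaussian and $M=o(N)$. The $p_j$ and $r_j$ may depend on $N$ in any way.

For $\sigma\subseteq\{1,\dots,M\}$ and $c>0$, define

$$S_\sigma=\sum_{j\notin\sigma}\sqrt{\alpha_j}\,r_j-\sum_{j\in\sigma}\sqrt{\alpha_j}\,r_j,\qquad d_\sigma=\sum_{j\in\sigma}(p_j-1),$$

$$s(c)=\sqrt{\gamma(r^2+c^2)},\qquad K(c)=\{\sigma:\ S_\sigma\ge s(c)\}. \tag{1}$$

The members of $K=K(1)$ are the *short* sets. In case (F), we call the risks *generic* if no $S_\sigma$ converges to $s(1)$. Then $K$ does not depend on $N$ for large $N$.

It is useful to let the budget vary. Put

$$Y=\{y\in\mathbb R^p:\ |P_jy|=r_j\text{ for all }j\},\qquad V=\{w:\ Aw\in Y\},$$

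$$V_c=\{w\in V:\langle e,w\rangle\ge c\},\qquad W_\delta=\{w\in V:|\langle e,w\rangle-1|\le\delta\}.$$

Thus $Y$ is a product of spheres and $W_0=W$. When $A$ is injective, these sets are compact and semialgebraic, so they can be triangulated compatibly with any finitely many closed semialgebraic subsets [9]. We use standard Morse theory [10] and duality for manifolds [11]. Homology has integer or rational coefficients.

## III. Topological Analysis

### A. An identity for stationary portfolios

Call $v,y\in\mathbb R^p$ *aligned* if $P_jv$ and $P_jy$ are linearly dependent for every $j$. A linear combination of the gradients of the risk constraints has the form $A^{\rm T}v$, with $v$ aligned with $Aw$. Fix a deterministic unit vector $e'\perp e$, and let $e_\phi=e\cos\phi+e'\sin\phi$.

**Proposition 1.** *In cases (F) and (G), there are events $\Omega_N$ of probability tending to one with the following properties. On $\Omega_N$, the singular values of $A$ lie in a fixed compact subinterval of $(0,\infty)$. Take any sequence $A\in\Omega_N$ with $N\to\infty$, any angles $\phi$, and any bounded $w,v,\theta,k$, all of which may depend on $A$. Suppose that $v$ is aligned with $Aw$ and*

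$$|A^{\rm T}v-\theta w-ke_\phi|=o(1).$$

*Then, with $c=\langle e_\phi,w\rangle$,*

$$c^2|v|^2=k^2(|w|^2-c^2)+o(1), \tag{2}$$

$$\sum_j\Big|\,|P_j(kAw+cv)|^2-\alpha_jk^2|w|^2\Big|=o(1), \tag{3}$$

$$k\,\langle e_{\phi+\pi/2},w\rangle=o(1). \tag{4}$$

Equations (2) and (3) play the role of the zero-temperature replica-symmetric equations. Here they hold at every stationary point, including saddles of any index.

From now on $A\in\Omega_N$, and the argument is deterministic. Since Proposition 1 holds along every sequence, its errors are uniform over bounded data.

We record two consequences for $\theta=0$. First, $\langle Aw,v\rangle=kc+o(1)$. Summing (3) and eliminating $|w|^2$ by (2) gives

$$k^2|Aw|^2=\gamma c^2|v|^2+(\gamma-1)k^2c^2+o(1). \tag{5}$$

Second, take $w=(A^{\rm T}A)^{-1}e$, which is a multiple of the minimal-risk portfolio. Put $g=Aw$ and $\hat g=g/|g|$. Then $A^{\rm T}g=e$, so Proposition 1 applies with $v=g$, $k=1$ and $c=|g|^2\ge\|A\|^{-2}$. Equation (5) reads $c(c+1)(\gamma c-1)=o(1)$. Together with (2) and (3), this yields

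$$|g|^2\to1/\gamma,\qquad \sum_j\big|\alpha|P_j\hat g|^2-\alpha_j\big|\to0. \tag{6}$$

We can therefore choose $h\in\mathbb R^p$ with $|P_jh|=\sqrt{\alpha_j}$ for all $j$ and $|h-\sqrt\alpha\,\hat g|\to0$.

### B. Comparison with a cap

We compare $V_c$ with the cap $Y_c=\{y\in Y:\langle h,y\rangle\ge s(c)\}$. The homology $H_*(Y)$ has a basis of classes $[\sigma]$ of degree $d_\sigma$, represented by the product of the spheres with $j\in\sigma$. Let $\mathcal L(c)$ be the span of the $[\sigma]$ with $\sigma\in K(c)$.

**Lemma 1.** *The map $H_*(Y_c)\to H_*(Y)$ is injective with image $\mathcal L(c)$.*

*Proof.* The function $\langle h,y\rangle$ is Morse on $Y$. Its critical points are $P_jy=\pm r_jP_jh/\sqrt{\alpha_j}$, with value $S_\sigma$, where $\sigma$ is the set of minus signs. Hence $Y_c$ has the homotopy type of a complex with $|K(c)|$ cells, and $H_*(Y_c)$ is generated by at most $|K(c)|$ elements.

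For $\sigma\in K(c)$, fix the blocks $j\notin\sigma$ at their plus points and let the others vary. This cycle lies in $Y_c$ and represents $[\sigma]$. The image thus contains $\mathcal L(c)$, a direct summand of rank $|K(c)|$, and both claims follow. ∎

**Lemma 2.** *Let $f_t$, $t_0\le t\le t_1$, be a smooth family of functions on a Riemannian manifold without boundary. Suppose that $\{(z,t):f_t(z)\le b\}$ is compact, and that $|\partial_tf_t|<\eta$ at each of its points where $\nabla f_t=0$. Then there is a diffeomorphism $\Phi$, isotopic to the identity, such that*

$$|f_{t_1}(\Phi z)-f_{t_0}(z)|\le\eta(t_1-t_0)$$

*whenever one of these two values is below $b-\eta(t_1-t_0)$.*

*Proof.* Let $\Phi$ be the flow of $-(\partial_tf_t)\nabla f_t/(|\nabla f_t|^2+a)$, cut off outside a neighborhood of the compact set. Within that set, the derivative of $f_t$ along a trajectory is $a\,\partial_tf_t/(|\nabla f_t|^2+a)$. By compactness, its absolute value is below $\eta$ for small $a>0$. ∎

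**Proposition 2.** *Fix $0<\eta<1/8$. For large $N$ and all $c\in[1/2,2]$, the following hold.*

1. *The image of $A_*:H_*(V_c)\to H_*(Y)$ contains $\mathcal L(c+\eta)$ and is contained in $\mathcal L(c-\eta)$.*
2. *The kernel of this map is sent to zero in $H_*(V_{c-\eta})$.*
3. *Where $\langle e,w\rangle>1/8$, the constraints defining $V$ have independent gradients, so $V$ is an oriented $(D+1)$-manifold there. The inclusion $V_c\to V$ is homotopic to a map into $\{\langle e,w\rangle\le0\}$.*

*Proof. Step 1: an interpolation.* Write $y=m\hat g+y'+y''$, where $y'\in\operatorname{ran}A$ is orthogonal to $g$, and $y''\perp\operatorname{ran}A$. On $\{y\in Y:m>0\}$, define

$$F_t(y)=(1+\gamma t)\big(|y'|^2+|y''|^2/t\big),\qquad 0<t\le1,$$

and let $U_t(c)=\{F_t\le r^2-\gamma c^2\}$. Since $F_t\ge r^2-m^2$, we have $m\ge\sqrt\gamma\,c$ on $U_t(c)$, and these sets are compact. Direct calculation gives

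$$U_1(c)=\{\sqrt\alpha\,m\ge s(c)\},\qquad \partial_tF_t=\gamma|y'|^2-|y''|^2/t^2. \tag{7}$$

*Step 2: the critical values barely move.* Fix $t_1<1$. Let $t\le t_1$, and let $y\in U_t(1/8)$ be a critical point of $F_t$. Put $n=y''/t$. Then every block of $\xi=y'+n$ is a multiple of the corresponding block of $y$. Define $w$ and $v$ by

$$Aw=y-t\xi=m\hat g+(1-t)y',\qquad v=y-\xi=m\hat g-(1-t)n.$$

These vectors are aligned, and $w$ is bounded. Moreover, $A^{\rm T}v=ke$ with $k=m/|g|$, and $\langle e,w\rangle=m|g|$ is bounded away from zero.

The vector $v$ is also bounded. Otherwise, (2) applied to $(v,k)/|v|$ along a subsequence would give $\langle e,w\rangle\to0$. We may thus substitute into (5), use (6), and divide by $m^2$:

$$\gamma\big(m^2+(1-t)^2|y'|^2\big)=m^2+(1-t)^2|n|^2+(\gamma-1)m^2+o(1).$$

By (7), this says that $\partial_tF_t(y)=o(1)$, uniformly in $0<t\le t_1$.

*Step 3: maps in both directions.* Let $\eta'=\eta/4$. Since $F_{t_1}-F_1=O(1-t_1)$, we may fix $t_1$ close to 1 and apply Lemma 2 on $[t_0,t_1]$ with $b=r^2-\gamma/64$. By (7) and the choice of $h$, for large $N$ and every $t_0\in(0,t_1)$ we get $\Phi$ with

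$$\Phi(U_{t_0}(c))\subseteq Y_{c-\eta'},\qquad \Phi^{-1}(Y_c)\subseteq U_{t_0}(c-\eta')\qquad(1/4\le c\le3).$$

The set $AV=Y\cap\operatorname{ran}A$ admits a retraction $R$ from a neighborhood in $Y$. On $U_{t_0}(c)$ we have $|y''|\le r\sqrt{t_0}$. If $t_0$ is small enough, depending on $A$, then $R$ is defined on these sets and moves their points as little as we wish. In particular, it is homotopic in $Y$ to their inclusion. (If $AV$ is empty, so are these sets.)

For $y=Aw$ we have $\langle e,w\rangle=m|g|$ and $F_t=(1+\gamma t)(r^2-m^2)$. Hence (6) gives, for large $N$ and small $t_0$,

$$AV_c\subseteq U_{t_0}(c-\eta'),\qquad R(U_{t_0}(c))\subseteq AV_{c-\eta'}.$$

We now have maps $\Phi:AV_c\to Y_{c-\eta/2}$ and $R\Phi^{-1}:Y_c\to AV_{c-\eta/2}$. Both are homotopic in $Y$ to inclusions, so Lemma 1 proves part 1. The composite $AV_c\to Y_{c-\eta/2}\to AV_{c-\eta}$ is the inclusion. A class that vanishes in $Y$ already vanishes in $Y_{c-\eta/2}$ by Lemma 1, which proves part 2.

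*Step 4: rotating the budget vector.* Consider the open part of $V$ where $\langle e_\phi,w\rangle>1/8$ for some $\phi$. Dependent gradients there would give a unit vector $v$, aligned with $Aw$, with $A^{\rm T}v=0$. This contradicts (2), so this part is an oriented manifold.

On it, let $f_\phi=-\langle e_\phi,w\rangle$ for $0\le\phi\le\pi$. At a critical point with $f_\phi\le-1/4$, we have $A^{\rm T}v=ke_\phi$, where we normalize $|v|^2+k^2=1$. Equation (2) gives $k^2|w|^2=f_\phi^2+o(1)$, so $|k|$ is bounded below. By (4), $\partial_\phi f_\phi=o(1)$. Since $e_\pi=-e$, Lemma 2 moves $V_{1/2}$ into $\{\langle e,w\rangle\le-1/4\}$. ∎

### C. Stationary points of the concentration

In this subsection we assume (F) with generic risks, and $\alpha_j$ and $S_\sigma$ denote their limits. For $\sigma\in K$, define

$$q_\sigma^\pm=\frac1{\gamma^2}\Big(S_\sigma\pm\sqrt{S_\sigma^2-\gamma(r^2+1)}\Big)^2. \tag{8}$$

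**Proposition 3.** *There is $\delta>0$ such that the following hold for large $N$.*

1. *If $|c-1|\le\delta$, then $K(c)=K$, and $c$ is a regular value of $\langle e,\cdot\rangle$ on $V$.*
2. *Each critical point of $q_w$ on $W$ is nondegenerate and has a type $(\sigma,\pm)$, with $\sigma\in K$ and $q_w=q_\sigma^\pm+o(1)$. No two have the same type.*

*Proof.* For $\zeta=(\lambda_1,\dots,\lambda_M,\theta)$, let $G(\zeta)=\sum_j\lambda_jA^{\rm T}P_jA-\theta I$. Suppose that $\zeta$ and $w$ are bounded and $G(\zeta)w=e+o(1)$. Write $\rho_j=|P_jAw|$, $q=|w|^2$ and $c=\langle e,w\rangle$, and assume $c\ge1/2$.

Apply (2) and (3) with $v=\sum_j\lambda_jP_jAw$, and also pair $G(\zeta)w$ with $w$. Up to $o(1)$, we obtain

$$(1+c\lambda_j)^2\rho_j^2=\alpha_jq,\qquad c^2\sum_j\lambda_j^2\rho_j^2=q-c^2,\qquad\sum_j\lambda_j\rho_j^2=\theta q+c. \tag{9}$$

Let $\varepsilon_j$ be the sign of $1+c\lambda_j$, let $\sigma=\{j:\varepsilon_j=-1\}$, and put $S=\sum_j\varepsilon_j\sqrt{\alpha_j}\rho_j$. Then (9) gives, again up to $o(1)$,

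$$c\lambda_j\rho_j=\varepsilon_j\sqrt{\alpha_jq}-\rho_j,\qquad \gamma q-2S\sqrt q+|\rho|^2+c^2=0,\qquad c\theta=\gamma-S/\sqrt q. \tag{10}$$

At a critical point of the budget on $V$ with $c\in[1/2,2]$, or of $q_w$ on $W$, we have $G(\zeta)w=ke$ with $(\zeta,k)\ne0$. Normalize $|v|^2+k^2=1$. Then $\zeta$ is bounded, and (2) bounds $|k|$ below. We may therefore rescale to $k=1$, and (10) holds with $\rho_j=r_j$ and $S=S_\sigma$.

For the budget, $\theta=0$, and (10) gives $S_\sigma=s(c)+o(1)$. Part 1 follows from genericity.

For $q_w$, we have $c=1$. The quadratic equation in (10) forces $\sigma\in K$ and $q=q_\sigma^\pm+o(1)$. This defines the type, and the type determines the limit $\zeta^*$ of $\zeta$. We now work along any sequence of critical points of one type.

*The inverse of $G(\zeta)$ is bounded.* Otherwise, along a subsequence, there are unit vectors $\xi$ with $G(\zeta)\xi\to0$. Then $\langle e,\xi\rangle=\langle w,G(\zeta)\xi\rangle\to0$. So (9) applies to $w$, $w+\xi$ and $w-\xi$, with the same $\zeta$ and with $c\to1$. For each of these vectors it gives

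$$q\Big(1-\sum_j\frac{\alpha_j\lambda_j^2}{(1+\lambda_j)^2}\Big)=1+o(1).$$

The three squared norms thus have the same limit, contrary to the parallelogram law.

*Uniqueness.* On a small fixed ball around $\zeta^*$, the vector $w(\zeta)=G(\zeta)^{-1}e$ is therefore defined, with derivatives bounded uniformly in $N$. Let $\Psi_N(\zeta)=(\rho_1,\dots,\rho_M,c)$ be evaluated at $w(\zeta)$. If the ball is small, the signs $\varepsilon_j$ are constant on it, and $(\rho,c,q)$ stays near $(r_1,\dots,r_M,1,q_\sigma^\pm)$.

By genericity, the root of the quadratic in (10) is simple. Hence (10) defines a smooth map $\Xi$, independent of $N$, with $\Xi(\Psi_N(\zeta))=\zeta+o(1)$ uniformly. Second derivatives are bounded, so the derivative of $\Xi\circ\Psi_N$ tends uniformly to the identity on a smaller ball. On that ball $\Psi_N$ is injective and has invertible derivative. Two critical points of this type have the same value of $\Psi_N$. They therefore have the same $\zeta$ and coincide.

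*Nondegeneracy.* The Hessian of $q_w$ on $W$ is the restriction of $-2G(\zeta)/\theta$, where $\theta\neq0$ by part 1. If a tangent vector $\xi$ is in its kernel, then $G(\zeta)\xi$ is a combination of $e$ and the $A^{\rm T}P_jAw$. Since $e=G(\zeta)w$, it is also a combination of $w$ and the $A^{\rm T}P_jAw$. Thus $\xi$ is the derivative of $w(\zeta)$ in some direction $\dot\zeta$. Tangency says that the derivative of $\Psi_N$ annihilates $\dot\zeta$. Hence $\dot\zeta=0$ and $\xi=0$. ∎

### D. The shape of the feasible subset

Let $V^c=\{w\in V:\langle e,w\rangle\le c\}$ and $0\le\delta<1/4$. Excision identifies $H_*(V_{1-\delta},W_\delta)$ with $H_*(V,V^{1+\delta})$. By Proposition 2(3), the map from $H_*(V_{1-\delta})$ to this group is zero. We obtain exact sequences

$$0\to H_{i+1}(V,V^{1+\delta})\to H_i(W_\delta)\to H_i(V_{1-\delta})\to0, \tag{11}$$

which are compatible with increasing $\delta$.

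**Theorem 1.** *Assume (F) with generic risks. With probability tending to one, $W$ is a smooth compact $D$-manifold, empty exactly when $K$ has no members. Its integral homology is free, and*

$$\sum_i\operatorname{rank}H_i(W)\,z^i=\sum_{\sigma\in K}\big(z^{d_\sigma}+z^{D-d_\sigma}\big). \tag{12}$$

*The investment concentration is a perfect Morse function on $W$. It has exactly $2|K|$ critical points, one for each $(\sigma,\pm)$ with $\sigma\in K$, and their values converge in probability to the $q_\sigma^\pm$ of (8).*

*Proof.* By Proposition 3(1), $V_1$ is a compact oriented manifold with boundary $W$. Also, $V_1\to V_{1-\eta}$ is a homotopy equivalence for small fixed $\eta$. Proposition 2 then gives $H_*(V_1)\cong\mathcal L(1)$.

Take $\delta=0$ in (11). The first term is $H_{i+1}(V_1,W)\cong H^{D-i}(V_1)$, by Lefschetz duality. Both outer terms are free, which proves (12).

By Proposition 3(2), $q_w$ is a Morse function with at most $2|K|$ critical points. The Morse inequalities and (12) require at least that many, so every type occurs. ∎

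**Theorem 2.** *Assume (G) or (F), and fix $0<\delta<1/4$. Let $b_\delta$ be the rank of $H_*(W;\mathbb Q)\to H_*(W_\delta;\mathbb Q)$. With probability tending to one,*

$$2\,|K(1+2\delta)|\ \le\ b_\delta\ \le\ 2\,|K(1-\delta)|.$$

*In particular, the total Betti number of $W$ is at least $2|K(1+2\delta)|$.*

*Proof.* Fix $1/2<c<c'<2$ and a small $\eta>0$. By Proposition 2(1) and (2), for large $N$,

$$|K(c'+\eta)|\le\operatorname{rank}\big(H_*(V_{c'})\to H_*(V_c)\big)\le|K(c'-\eta)|. \tag{13}$$

By inserting nearby levels, the same bounds hold for the open sets $V\setminus V^{c'}\subseteq V\setminus V^c$. These are oriented manifolds. Poincaré duality identifies $H_{D-i}(V\setminus V^c)$ with the dual of $H_{i+1}(V,V^c)$, compatibly with inclusions. Thus (13) also bounds the rank of $H_*(V,V^c)\to H_*(V,V^{c'})$.

Compare (11) at $0$ and at $\delta$. The rank of the middle map is at least the sum of the two outer ranks, which gives the lower bound.

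For the upper bound, pass through $\delta/2$. The map $H_*(W)\to H_*(V_{1-\delta/2})$ has rank at most $|K(1-\delta)|$. Its kernel is sent into the subgroup $H_{*+1}(V,V^{1+\delta/2})$ of $H_*(W_{\delta/2})$. The image of that subgroup in $H_*(W_\delta)$ also has rank at most $|K(1-\delta)|$. ∎

We draw four consequences under the assumptions of Theorem 1.

First, for $M=1$, Eq. (8) gives $(\sqrt{\alpha\kappa}\pm\sqrt{\kappa-1})^2/(\alpha-1)$, as in Ref. [1]. The values $q_\emptyset^\pm$ are the same for every $M$ if the risks $r_j^2$ are proportional to the lengths $\alpha_j$. In that case the range of concentrations does not detect the additional topology.

Second, the Cauchy–Schwarz inequality gives $S_\sigma\le r(\alpha-\sum_{j\in\sigma}\alpha_j)^{1/2}$. A short set therefore satisfies $\sum_{j\in\sigma}\alpha_j<1-1/\kappa$, and in particular $d_\sigma<D$. By (12), a nonempty $W$ is connected, and the concentration has exactly one local minimum and one local maximum.

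Third, if $K=\{\emptyset\}$, then $W$ is homeomorphic to a sphere by Reeb's theorem. So if every $\alpha_j\ge1-1/\kappa$, the set $W$ is either empty or a sphere.

Fourth, short sets have a financial meaning. For $\sigma\in K$, the class $[\sigma]$ lies in the image of $H_*(W)$. The map $w\mapsto(P_jAw)_{j\in\sigma}$ is thus nonzero on the top homology of the target product of spheres, and hence onto. Every return path with the prescribed risks during the periods in $\sigma$ is produced by some portfolio in $W$.

## IV. Numerical Examples

This section evaluates the formulas and uses no simulation. Take equal periods and equal risks, $p_j=p/M$ and $r_j^2=r^2/M$. In the limit, $S_\sigma=\sqrt\alpha\,r(1-2|\sigma|/M)$. The short sets are those with $|\sigma|\le uM$, where

$$u=\frac12\left(1-\sqrt{1-\frac{\kappa-1}{\alpha\kappa}}\right).$$

The risks are generic when $uM$ is not an integer. For $\alpha=3$, as in Ref. [1], and $\kappa=2$, we have $u\approx0.04356$, and Theorem 1 gives the following values as $N\to\infty$.

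| Periods $M$ | Largest size of a short set | Total Betti number = number of stationary portfolios |
|---|---|---|
| 1 to 22 | 0 | 2 |
| 23 | 1 | 48 |
| 24 | 1 | 50 |
| 46 | 2 | 2,164 |
| 100 | 4 | 8,175,952 |

In every row the concentration ranges from about $1.05$ to $5.95$. For $M=24$, there are also 24 saddles with concentration tending to $25/12$ and 24 with concentration tending to $3$.

Now let the returns be Gaussian, with $M\to\infty$ and $M=o(N)$. By Theorem 2 and Stirling's formula, with probability tending to one,

$$\frac1M\log b_\delta=-u\log u-(1-u)\log(1-u)+O(\delta)$$

for each sufficiently small fixed $\delta>0$.

## V. Conclusion and Future Work

Prescribing the risk period by period can turn the feasible ellipsoid into a manifold with many holes. For a fixed number of long periods and generic risks, we determined its homology and all stationary values of the concentration. For Gaussian returns and $o(N)$ periods, we estimated the homology that persists under a small change of budget.

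For growing $M$, our upper bound concerns only $b_\delta$. We do not know how fast $M$ may grow before the exact count fails. The case of $M$ proportional to $N$, the behavior at the thresholds $S_\sigma=s(1)$, and the diffeomorphism type of $W$ also remain open.

## Appendix A: Proof of Proposition 1

The assertion about singular values is the Bai–Yin theorem [12]: under a finite fourth moment, the extreme singular values of $A$ converge to $\sqrt\alpha\pm1$. For the rest, we transfer the data to a free model and use an inequality for areas there.

### 1. Transfer to a free model

Let $\mathcal F$ be the real full Fock space over $\mathbb R^{pN}$, taken with infinite multiplicity. Its creation operators $l_{\mu i}$ are isometries with orthogonal ranges, and the operators $l_{\mu i}+l_{\mu i}^*$ form a free semicircular family. With matrix units $\mathsf e_{\mu i}$, set

$$\mathbf a=\frac1{\sqrt N}\sum_{\mu,i}\mathsf e_{\mu i}\otimes l_{\mu i},\qquad \mathbf b=\frac1{\sqrt N}\sum_{\mu,i}\mathsf e_{i\mu}\otimes l_{\mu i},\qquad\mathbf A=\mathbf a+\mathbf b^*.$$

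Ordinary matrices act on the first factor. For projections $P$ on $\mathbb R^p$ and $\Pi$ on $\mathbb R^N$,

$$\mathbf a^*P\mathbf a=\frac{\operatorname{tr}P}N\,I,\qquad\mathbf b^*\Pi\mathbf b=\frac{\operatorname{tr}\Pi}N\,I. \tag{A1}$$

In particular, $\mathbf b$ is an isometry. Let $T=\begin{pmatrix}0&A^{\rm T}\\A&0\end{pmatrix}$, and define $\mathbf T$ in the same way from $\mathbf A$.

We use the following results. Let $Z=Z_0+\sum_a\xi_aZ_a$ be a symmetric $n\times n$ matrix, with deterministic coefficients and independent $\xi_a$ of mean zero and variance one. Obtain $Z_{\rm free}$ by replacing the $\xi_a$ by free semicirculars. Put $\varsigma^2=\|\sum_aZ_a^2\|$, and let $\nu^2$ be the norm of the covariance matrix of the entries of $Z$. Below, $C$ is a universal constant.

* For Gaussian $\xi_a$, with probability at least $1-e^{-t}$, every eigenvalue of $Z$ is within $C(\sqrt{\nu\varsigma}\,(\log n)^{3/4}+\nu\sqrt t)$ of the spectrum of $Z_{\rm free}$ [13, Theorem 2.1].
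* If $\|\xi_aZ_a\|\le R_0$ for all $a$, the same holds with probability at least $1-2ne^{-t}$, after adding $C(R_0^{1/3}\varsigma^{2/3}t^{2/3}+R_0t)$ to the distance [14, Sec. 2.3.2].

Apply these to $Z=Z_0+\begin{pmatrix}0&T\\T&0\end{pmatrix}$, for which $\varsigma=O(1)$ and $\nu=O(N^{-1/2})$. For fixed $\eta>0$, we get

$$\operatorname{sp}Z\subseteq\operatorname{sp}Z_{\rm free}+[-\eta,\eta], \tag{A2}$$

except with probability $e^{-c_0N}$ in case (G), for some $c_0>0$, or $o(1)$ in case (F). Both bounds are uniform in $Z_0$. In case (F), we first truncate the returns at a large fixed level and standardize them, so that $R_0=O(N^{-1/2})$. By [12], this changes $A$ arbitrarily little in operator norm, with probability tending to one.

Given orthogonal projections $E_1,\dots,E_L$ summing to the identity of $\mathbb R^{N+p}$, let $\Gamma(x)\in\mathbb R^{3L}$ list the Gram matrices of the pairs $(E_lx,E_lTx)$. Define $\Gamma(\mathbf x)$ for $\mathbf x\in\mathbb R^{N+p}\otimes\mathcal F$ using $\mathbf T$.

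**Lemma 3.** *Fix $L$ and $\eta>0$, and let the $E_l$ be deterministic. Except with probability exponentially small in $N$ in case (G), or $o(1)$ in case (F), every unit vector $x$ has a unit vector $\mathbf x$ with $|\Gamma(x)-\Gamma(\mathbf x)|<\eta$. The bounds are uniform in the $E_l$.*

*Proof.* We use linearization, as in [15]. We may assume $\|T\|\le\sqrt\alpha+2$. The set of all $\Gamma(\mathbf x)$ with $|\mathbf x|=1$ is bounded, and it is convex because of the infinite multiplicity.

If the conclusion fails, some $\Gamma(x)$ is separated from this set, with margin $\eta/2$, by a linear functional from a fixed finite net. Choose the net so that every coefficient of $|E_lTx|^2$ is nonzero. Completing squares writes the functional as $\langle x,\mathcal Q(T)x\rangle$, where

$$\mathcal Q(T)=(T+B)\Delta(T+B)+B',$$

and $B,B',\Delta,\Delta^{-1}$ are bounded linear combinations of the $E_l$. Then $\mathcal Q(T)$ has an eigenvalue $z\ge\sup\operatorname{sp}\mathcal Q(\mathbf T)+\eta/2$.

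Now $\mathcal Q(T)-z$ is a Schur complement of

$$Z(z)=\begin{pmatrix}B'-z&T+B\\T+B&-\Delta^{-1}\end{pmatrix}.$$

For all $z\ge\sup\operatorname{sp}\mathcal Q(\mathbf T)+\eta/2$, the inverse of $Z(z)_{\rm free}$ is bounded by a constant independent of $N$ and the $E_l$. Only a bounded interval of $z$ is relevant, and $Z(z)$ is 1-Lipschitz in $z$. Applying (A2) with a small enough tolerance on a fixed fine grid shows that every such $Z(z)$ is invertible. This excludes the eigenvalue. ∎

### 2. Reduction to finitely many blocks

Fix a bound $C_1$ for $w,v,\theta,k$ and a small $\eta>0$. Assume alignment and $|A^{\rm T}v-\theta w-ke_\phi|\le\eta$. We will show that, with probability tending to one, (2)–(4) hold for all such data with error $O(\sqrt\eta)$. The implied constants depend only on $C_1$ and $\alpha$. A diagonal choice, with $C_1\to\infty$ and $\eta\to0$ slowly and $\eta$ small relative to $C_1$, then gives $\Omega_N$.

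Alignment provides angles $\psi_j$ with $\cos\psi_j\,P_jv=\sin\psi_j\,P_jAw$. Round $\phi$ and the $\psi_j$ to a grid of spacing $\eta$. Merge the periods that have the same rounded angle and the same sign inside the absolute value in (3). This gives $O(1/\eta)$ projections $E_l$ on $\mathbb R^p$, with angles $\psi_l$.

On $\mathbb R^N$, take the projections $\Pi$ and $\Pi'$ onto the rounded $e_\phi$ and $e_{\phi+\pi/2}$, together with their complement. Put $Q=I-\Pi$.

At most $O(1/\eta)^{M+1}$ systems of projections arise. This number is bounded in case (F) and is $e^{o(N)}$ in case (G). So Lemma 3 holds for all of them at once, with total error $O(\eta^2)$ in the Gram data.

Apply it, after scaling, to $x=(w,v)$. We get bounded vectors $(\mathbf w,\mathbf v)$ with

$$\sum_l\big|E_l(\cos\psi_l\,\mathbf v-\sin\psi_l\,\mathbf A\mathbf w)\big|^2=O(\eta^2),\qquad|Q(\mathbf A^*\mathbf v-\theta\mathbf w)|=O(\eta). \tag{A3}$$

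Put $\mathbf u=\mathbf b^*\mathbf w$ and $\mathbf z=\mathbf a^*\mathbf v-\theta\mathbf w$. Then

$$\mathbf A\mathbf w=\mathbf a\mathbf w+\mathbf u,\qquad \mathbf A^*\mathbf v-\theta\mathbf w=\mathbf z+\mathbf b\mathbf v.$$

By (A1), $\|\Pi\mathbf b\|=\|\Pi'\mathbf b\|=N^{-1/2}$. Hence, for large $N$,

$$Q\mathbf z=-\mathbf b\mathbf v+O(\eta),\qquad\operatorname{Gram}(\Pi\mathbf w,\Pi\mathbf z)=\begin{pmatrix}c^2&ck\\ck&k^2\end{pmatrix}+O(\eta). \tag{A4}$$

### 3. The area inequality

Let $|x\wedge y|=(|x|^2|y|^2-\langle x,y\rangle^2)^{1/2}$ be the area spanned by two vectors. Contractions do not increase area. Minkowski's determinant inequality for $2\times2$ Gram matrices gives $\sum_l|E_lx\wedge E_ly|\le|x\wedge y|$.

For each nonzero $E_l$, let $\beta_l=\operatorname{tr}E_l/N$ and $\mathbf U_l=\beta_l^{-1/2}\mathbf a^*E_l$. By (A1), $\mathbf U_l$ is a contraction and $\mathbf U_l\mathbf a\mathbf w=\sqrt{\beta_l}\,\mathbf w$. Therefore

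$$\mathbf w\wedge\mathbf z=\mathbf w\wedge\mathbf a^*\mathbf v=\sum_l\mathbf U_l(\mathbf A\mathbf w-\mathbf u)\wedge\mathbf U_l\mathbf v.$$

By (A3) and the Cauchy–Schwarz inequality, $\sum_l|E_l\mathbf A\mathbf w\wedge E_l\mathbf v|=O(\eta)$. Also, $\mathbf u=\mathbf b^*Q\mathbf w+O(\eta)$, and (A4) gives $\mathbf v=-\mathbf b^*Q\mathbf z+O(\eta)$. It follows that

$$|\mathbf w\wedge\mathbf z|\le|\mathbf u\wedge\mathbf v|+O(\eta)\le|Q\mathbf w\wedge Q\mathbf z|+O(\eta).$$

On the other hand, expanding the Gram determinant and using (A4) gives

$$|\mathbf w\wedge\mathbf z|^2=|Q\mathbf w\wedge Q\mathbf z|^2+|c\,Q\mathbf z-k\,Q\mathbf w|^2+O(\eta).$$

Thus $|c\,Q\mathbf z-k\,Q\mathbf w|^2=O(\eta)$, and by (A4),

$$k\,Q\mathbf w=-c\,\mathbf b\mathbf v+O(\sqrt\eta). \tag{A5}$$

Taking norms in (A5) gives (2) in the free model, and applying $\Pi'$ gives (4). Applying $\mathbf b^*$ gives $k\mathbf u=-c\mathbf v+O(\sqrt\eta)$, that is,

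$$k\mathbf A\mathbf w+c\mathbf v=k\,\mathbf a\mathbf w+O(\sqrt\eta).$$

Let $E_+$ and $E_-$ be the sums of the $E_l$ belonging to the two signs in (3). By (A1),

$$|E_\pm(k\mathbf A\mathbf w+c\mathbf v)|^2=\frac{\operatorname{tr}E_\pm}N\,k^2|\mathbf w|^2+O(\sqrt\eta).$$

All these conclusions involve only the Gram data, so they transfer back to $(w,v)$. Subtracting the last two equations then gives (3). ∎
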